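\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[parfill]{parskip}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dC}{d_{\mathcal{C}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\lc}{\mathsf{c}}
\newcommand{\clip}[1]{\langle #1\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Var}{Var}

\title{Estimating All Convex Sets under a Product Distribution\\ from Nearly Linearly Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

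\begin{document}
\maketitle

\begin{abstract}
We study how many samples from an unknown product distribution on $\R^d$ are needed to estimate the probabilities of all convex sets simultaneously. Nothing is assumed about the marginals. At a fixed accuracy $\epsilon$, the known bounds are $\Omega(d)$ and $O(d^2)$. We show that the answer is linear in $d$ up to logarithms. The product of the empirical marginals succeeds with $\epsilon^{-O(1/\epsilon)}\,d\log^2 d$ samples, and for small $\epsilon$ and large $d$ every estimator needs $\Omega(\epsilon^{-2}d\log d)$. The difficulty is that an empirical marginal can be singular with respect to the true one, so information divergences cannot be used to combine the $d$ coordinates. We prove a dimension-free comparison theorem in which the Kolmogorov errors of the marginals nevertheless combine through their sum of squares. Its proof replaces the indicator of a convex set by a surrogate built from separating hyperplanes, and controls the surrogate with two random walks that barely change the distribution.
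\end{abstract}

\section{Introduction}

Many questions about a random vector ask for the probability of a convex set. Examples are the chance that a system of linear constraints holds, and the distribution function of a convex loss or of the value of a linear program with random costs. The set is often chosen after looking at the data, so one wants estimates that hold for all convex sets at once. On the line, the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality provides them. In $\R^d$ the empirical measure fails even when the coordinates are independent. Under the uniform distribution on $\{0,1\}^d$, the convex hull of $n$ samples has empirical mass one and true mass at most $n2^{-d}$.

Independence helps if we recombine coordinates from different samples. Let $P=P_1\otimes\cdots\otimes P_d$, let $\hat P_i$ be the empirical distribution of coordinate $i$, and let $\hat P=\hat P_1\otimes\cdots\otimes\hat P_d$. A convex set meets each axis-parallel line in an interval. Replacing $P_i$ by $\hat P_i$ therefore changes its probability by $O(n^{-1/2})$, and the $d$ replacements together cost $O(d/\sqrt n)$. This gives a sample size of order $d^2/\epsilon^2$; see \cite{CD17,HMS26}. In the other direction, $\Omega(d/\epsilon^2)$ samples are needed already on $\{0,1\}^d$, where the task is the same as learning in total variation.

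We show that the correct exponent of $d$ is one, for arbitrary marginals. The argument has three steps.

$(i)$ We cut each axis into cells that depend on both the quantiles and the geometry of $P_i$. The errors in the masses of the cells are handled by the Hellinger distance. The cells are chosen so that each lies between two points $a$ and $b$, with a third point $c$ at least as far beyond $b$. All three points can be given mass comparable to that of the cell.

$(ii)$ We replace the indicator of a convex set $K$ by a larger function $\inf_\ell e^{-\ell}$. The infimum is over affine functions that are nonpositive on $K$ and whose slopes obey a budget. Moving mass inside the cells increases the expectation of this surrogate by at most a constant times the budget.

$(iii)$ We show that a small budget already makes the surrogate accurate. Consider a point outside $K$ at which the surrogate is large. Either moving a few coordinates from $b$ to $a$, or moving a few from $b$ to $c$, is likely to carry the point well beyond a separating hyperplane. Neither move changes the distribution much, and we deduce that such points are rare.

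\subsection{Main Contributions}

$(i)$ \textbf{(Nearly linear sample size)} For every product distribution on $\R^d$, the expected largest error of $\hat P$ over all convex sets is at most $\epsilon$ once $n\ge \epsilon^{-C/\epsilon}d\log^2(2d)$ (Theorem~\ref{thm:main}). The marginals may be different, discrete, singular or heavy-tailed. The estimator has no tuning parameter.

$(ii)$ \textbf{(A dimension-free comparison theorem)} Theorem~\ref{thm:compare} bounds the difference between two product measures on convex sets in terms of a weighted sum of \emph{squared} local Kolmogorov errors. The two measures need not be close in total variation.

$(iii)$ \textbf{(A superlinear lower bound)} For small $\epsilon$ and $d\ge\epsilon^{-4}$, every estimator needs $\Omega(\epsilon^{-2}d\log d)$ samples (Theorem~\ref{thm:lower}). So at least one logarithm is necessary.

These results determine the dependence on the dimension up to one factor of $\log d$. They do not determine the dependence on the accuracy. Our upper bound is exponential in $1/\epsilon$, and it is $d^{1+o(1)}$ when $\epsilon\gg\log\log d/\log d$.

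\subsection{Related Work}

Uniform convergence of the empirical measure over convex sets in a fixed dimension goes back to Ranga Rao \cite{R62}. Cai and Daskalakis \cite{CD17} developed uniform convergence bounds for product measures that exploit the product structure, and obtained a sample size of $\tilde O(d^2/\epsilon^2)$ for convex sets. Holzman, Moran and Shlimovich \cite{HMS26} characterized uniform estimability in product spaces by the VC dimension along axis-parallel lines. Convex sets, for which this dimension is two, are their leading example. These two papers are the closest to ours. We know of no published bound for convex sets that is subquadratic in $d$.

Guo, Huang and Zhang \cite{GHZ19} and Guo, Huang, Tang and Zhang \cite{GHTZ21} obtained nearly linear sample sizes under product distributions for problems with a monotonicity property. They pass to a stochastically dominated distribution that is close in an information divergence. That comparison does not apply to convex sets, whose probabilities are not monotone under stochastic domination.

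For Gaussian measure, indicators of convex sets can be smoothed using the surface area bounds of Ball \cite{B93} and Nazarov \cite{N03}; see Bentkus \cite{B03}. Step $(iii)$ plays the role of such a bound for arbitrary marginals. It borrows an idea from Black, Blais and Harms \cite{BBH24}, who bound the influence of convex sets in $\{-1,0,1\}^d$ by following an outward random walk and tracking a separating halfspace. In our setting the two outward steps of a coordinate can have any ratio of lengths, and the ratio varies between coordinates. We deal with this by taking the long steps in decreasing order of that ratio.

\section{Problem Setting and Algorithm}

\textbf{Problem Setting:} We observe i.i.d.\ samples $X^{(1)},\dots,X^{(n)}$ from $P=\bigotimes_{i=1}^dP_i$, where the $P_i$ are arbitrary Borel probability measures on $\R$. An estimator assigns a number to every Borel convex set. Its error is the supremum, over these sets, of the absolute difference from the true probability. When the estimate is itself a measure, this is the following distance.

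\begin{definition}
The \textbf{convex distance} between probability measures $P$ and $Q$ on $\R^d$ is
\[
\dC(P,Q)=\sup\{|P(K)-Q(K)|:\ K\subseteq\R^d\text{ Borel and convex}\}.
\]
\end{definition}

\textbf{Note:} The letters $C$ and $c$ denote positive universal constants when they appear in bounds. Expectations of suprema may be read as outer expectations. We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$, and $\clip{y}=\max(-1,\min(1,y))$ for $y$ clipped to $[-1,1]$.

\textbf{Coordinate Recombination:} The estimator is
\[
\hat P=\bigotimes_{i=1}^d\hat P_i,\qquad \hat P_i=\frac1n\sum_{m=1}^n\delta_{X^{(m)}_i}.
\]
Algorithm~\ref{alg:draw} draws a point from $\hat P$. For any given $K$, the value $\hat P(K)$ can be approximated within $\epsilon$ by $O(\epsilon^{-2})$ fresh draws and membership queries.

\begin{algorithm}[h]
\caption{Recombine: given $n$ samples in $\R^d$, returns one draw from $\hat P$.}
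\label{alg:draw}
\begin{algorithmic}[1]
\Function{Recombine}{$X^{(1)},\dots,X^{(n)}$}
\State Draw $m_1,\dots,m_d$ independently and uniformly from $\{1,\dots,n\}$.
\State \Return $(X_1^{(m_1)},\dots,X_d^{(m_d)})$.
\EndFunction
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

We first state the guarantee for $\hat P$, then the comparison theorem behind it, and finally the lower bound.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for all $d\ge1$, all $\epsilon\in(0,1/2]$ and every product distribution $P$ on $\R^d$,
\[
n\ \ge\ \epsilon^{-C/\epsilon}\,d\log^2(2d)\qquad\Longrightarrow\qquad \EE\,\dC(\hat P,P)\le\epsilon .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. By considering level sets, the same guarantee holds simultaneously for the distribution functions of all convex functions of $X$, and for the expectations of all Borel quasi-convex or quasi-concave functions with values in $[0,1]$. To get error $4\epsilon$ with probability $1-\delta$, use $O(\log(1/\delta))$ independent batches and report the median for each set.

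\textbf{Comparison of product measures:} The following definition describes a local perturbation of one marginal, together with the three atoms that we use to control it.

\begin{definition}\label{def:probe}
A \textbf{probe} $j$ consists of a coordinate $i(j)$, a mass $\mu_j>0$, real numbers $a_j\neq b_j$ and $c_j$ with
\[
c_j-b_j=R_j(b_j-a_j)\quad\text{for some }R_j\ge1,
\]
and a finite signed measure $\nu_j$ of total mass zero on the closed segment between $a_j$ and $b_j$. Its \textbf{discrepancy} is $\gamma_j=\sup_I|\nu_j(I)|$, where $I$ ranges over intervals.
\end{definition}

Both orientations, $a_j<b_j<c_j$ and $c_j<b_j<a_j$, are allowed. There is no upper bound on $R_j$.

\begin{theorem}\label{thm:compare}
Consider finitely many probes, and product probability measures $P$ and $Q$ with marginals
\[
P_i=\pi_i+\sum_{j:\,i(j)=i}\mu_j(\delta_{a_j}+\delta_{b_j}+\delta_{c_j}),\qquad Q_i=P_i+\sum_{j:\,i(j)=i}\nu_j ,
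\]
where $\pi_i$ and $\pi_i+\sum_{j:\,i(j)=i}\nu_j$ are nonnegative measures. Let $\sigma^2=\sum_j\gamma_j^2/\mu_j$. There is a universal constant $C$ such that, for all $\epsilon\in(0,1/2]$,
\[
\sigma\le\epsilon^{C/\epsilon}\qquad\Longrightarrow\qquad \dC(P,Q)\le\epsilon .
\]
\end{theorem}

We prove Theorem~\ref{thm:compare} in Appendix~\ref{app:compare}. To see what it gains, suppose that each coordinate has one probe, of constant mass and discrepancy $\gamma$. Replacing one marginal at a time gives a useful bound when $\gamma\ll1/d$. The theorem only needs $\gamma\ll1/\sqrt d$.

\textbf{Lower bound:} Convex sets can detect errors at logarithmically many scales in the tail of each marginal. This rules out a linear sample size.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1/2000$ and $d\ge\epsilon^{-4}$. If an estimator has expected error at most $\epsilon$ under every product distribution on $\R^d$, then $n\ge c\,\epsilon^{-2}d\log d$, where $c>0$ is universal.
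\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}

For every fixed small accuracy, the number of samples needed to estimate all convex sets under an arbitrary product distribution lies between constant multiples of $d\log d$ and $d\log^2d$. Recombining the coordinates of the sample attains the upper bound. Two questions remain. We do not know whether the second logarithm, which comes from the two levels of cells in Appendix~\ref{app:main}, is needed. We also do not know whether a nearly linear dependence on $d$ is compatible with a polynomial dependence on $1/\epsilon$. The exponential factor enters our proof only through Lemma~\ref{lem:excess}.

\appendix

\section{Guarantees for Coordinate Recombination}\label{app:main}

Here we deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:compare}. Let $\lambda$ be Lebesgue measure on $(0,1)$ and let $T_i$ be the quantile function of $P_i$. We generate the sample by applying the $T_i$ to independent uniform variables. Then $P_i=T_{i\#}\lambda$ and $\hat P_i=T_{i\#}\hat\lambda_i$, where $\hat\lambda_i$ is the empirical measure of $n$ uniform points and $\#$ denotes the image measure. We drop the index $i$ while working with one coordinate.

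\subsection{The cells}

For an open interval $J=(p,p+h)$, let $\cW(J)$ consist of the intervals
\[
(p+2^{-r-1}h,\ p+2^{-r}h)\quad\text{and}\quad(p+h-2^{-r}h,\ p+h-2^{-r-1}h),\qquad r\ge1 .
\]
They partition $J$ up to a countable set. Each has a left and a right neighbor in $\cW(J)$, of at least half its length. Summing a geometric series gives, for $h\le1$,
\begin{equation}\label{eq:whitney}
\sum_{W\in\cW(J)}\min(|W|,1/n)\le C\log(2n)\min(|J|,1/n).
\end{equation}

Call the members of $\cW((0,1))$ \emph{blocks}. For a block $G=(p,q)$ put
\[
m=\tfrac12(T(p)+T(q)),\qquad o=\sup\{u\in[p,q]:T(u)\le m\},\qquad G^-=(p,o),\quad G^+=(o,q).
\]
The \emph{cells} are the members of $\cW(G^-)$ and $\cW(G^+)$ over all blocks, with $\cW(\emptyset)=\emptyset$. They do not depend on the sample, and almost surely they contain all the sample points. Two applications of \eqref{eq:whitney} give
\begin{equation}\label{eq:count}
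\sum_{\text{cells }W}\min(|W|,1/n)\le C\log^2(2n)/n .
\end{equation}

For a cell $W\subseteq G^-$, let $W^a$ and $W^b$ be its left and right neighbors in $\cW(G^-)$, and let $W^c$ be the block to the right of $G$. For $W\subseteq G^+$, exchange left and right in this definition. Take any $a\in T(W^a)$, $b\in T(W^b)$ and $c\in T(W^c)$. When $W\subseteq G^-$, every $u\in W$ satisfies
\[
T(p)\le a\le T(u)\le b\le m\le T(q)\le c,
\]
so $b-a\le m-T(p)=T(q)-m\le c-b$. The case $W\subseteq G^+$ is the mirror image. In both cases $T(W)$ lies between $a$ and $b$. Moreover, either $a=b$ or $(a,b,c)$ is a triple as in Definition~\ref{def:probe}.

\subsection{Correcting the masses of the cells}

Call a cell \emph{occupied} if $\hat\lambda(W)>0$. Let $\rho$ be the probability measure that equals $|W|\,\hat\lambda(\cdot\mid W)$ on each occupied cell and $\lambda$ on every other cell. Like $\lambda$, it gives each cell and each block a mass equal to its length. Let $P^\circ=\bigotimes_iT_{i\#}\rho_i$ and $\eta=d\log^2(2n)/n$.

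The squared Hellinger distance between $\hat\lambda$ and $\rho$ is $\sum_W(\hat\lambda(W)^{1/2}-|W|^{1/2})^2$. Each term has expectation at most $2|W|$, and also at most $\Var(\hat\lambda(W))/|W|\le1/n$. By \eqref{eq:count} and Lemma~\ref{lem:standard}(b),
\begin{equation}\label{eq:coarse}
\EE\,\dC(\hat P,P^\circ)\le C\sqrt\eta .
\end{equation}

Let $\Gamma_W=\sup_I|(\rho-\lambda)(I\cap W)|$, the supremum being over intervals. It vanishes on unoccupied cells. Given that $W$ contains $N_W\ge1$ points, Lemma~\ref{lem:standard}(a) bounds the mean of $\Gamma_W^2$ by $4|W|^2/N_W$. The binomial variable $N_W$ satisfies $\EE[\one\{N_W\ge1\}/N_W]\le\min(1,2/(n|W|))$. Summing over the cells of all coordinates,
\begin{equation}\label{eq:fine}
Z:=\sum_{i=1}^d\sum_W\frac{\Gamma_W^2}{|W|}\qquad\text{satisfies}\qquad\EE Z\le C\eta .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix the sample and let $\bar P=\bigotimes_iT_{i\#}\frac{\lambda+\rho_i}2$. We compare both $P$ and $P^\circ$ with $\bar P$. For the first comparison take $(\alpha,\alpha')=(\lambda,\rho)$ in every coordinate, and for the second take $(\alpha,\alpha')=(\rho,\lambda)$. For each occupied cell $W$ put
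\[
\mu_W=|W|/16,\qquad \nu_W=\tfrac12\,T_\#\big((\alpha'-\alpha)|_W\big),
\]
and let
\[
\varphi=\sum_{W\text{ occupied}}\mu_W\big[\alpha(\cdot\mid W^a)+\alpha(\cdot\mid W^b)+\alpha(\cdot\mid W^c)\big].
\]
We claim that $\varphi\le\alpha/2$. A cell serves as $W^a$ at most once and as $W^b$ at most once, and each use contributes at most $1/8$ to the density $d\varphi/d\alpha$. A block serves as $W^c$ only for cells in its two neighboring blocks, and each of these blocks contributes at most $1/8$ in total. This proves the claim. Hence both
\[
\pi=T_\#(\alpha-\varphi)\qquad\text{and}\qquad\pi+\sum_W\nu_W=T_\#(\alpha/2-\varphi+\alpha'/2)
\]
are nonnegative.

Now draw $a_W$, $b_W$ and $c_W$ from the images under $T$ of $\alpha(\cdot\mid W^a)$, $\alpha(\cdot\mid W^b)$ and $\alpha(\cdot\mid W^c)$, independently over all occupied cells and coordinates. If $a_W=b_W$, then $\nu_W=0$, and we add the three atoms of mass $\mu_W$ to $\pi$. Every other occupied cell gives a probe. Its discrepancy is at most $\Gamma_W/2$, because $T$ is monotone. For each outcome of the draws we thus obtain a pair of product measures as in Theorem~\ref{thm:compare}, with $\sigma^2\le4Z$. By independence across coordinates, the averages of these two measures over the draws are $\bigotimes_iT_{i\#}\alpha_i$ and $\bar P$.

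Let $\sigma_0$ be the threshold of Theorem~\ref{thm:compare} for accuracy $\epsilon/4$. When $4Z\le\sigma_0^2$, averaging over the draws gives $\dC(P,\bar P)\le\epsilon/4$ and $\dC(P^\circ,\bar P)\le\epsilon/4$. By \eqref{eq:coarse}, \eqref{eq:fine} and Markov's inequality,
\[
\EE\,\dC(\hat P,P)\le\frac\epsilon2+C\sqrt\eta+\frac{C\eta}{\sigma_0^2}.
\]
If $n=Nd\log^2(2d)$ with $N\ge2$, then $\eta\le C(\log N)^2/N$. The right side is therefore at most $\epsilon$ when $N\ge\epsilon^{-C'/\epsilon}$ for a large enough universal $C'$. \qed

\section{Comparison of Product Measures on Convex Sets}\label{app:compare}

In this section we prove Theorem~\ref{thm:compare}. We may assume $\sigma>0$. The hypotheses are symmetric in $P$ and $Q$, so it suffices to show that $Q(K)\le P(K)+\epsilon$. We may also take $K$ to be nonempty and compact, by inner regularity of $Q$ and because the convex hull of a compact subset of $\R^d$ is compact.

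\textbf{Weights and labels:} Let $w_j=\gamma_j/\mu_j$, so that $\sum_j\mu_jw_j^2=\sigma^2$. Call a probe \emph{regular} if $w_j\le\sigma$. The other probes satisfy
\begin{equation}\label{eq:irregular}
\sum_{j\text{ irregular}}\gamma_j=\sum_{j\text{ irregular}}\mu_jw_j\le\sigma ,
\end{equation}
and we absorb their atoms into the $\pi_i$.

We give the atoms of the regular probes distinct labels. Let $\Omega_i$ be the disjoint union of $\R$ and symbols $\la_j,\lb_j,\lc_j$, one triple for each regular probe of coordinate $i$. For $t\in[0,1]$, let $P_i^t$ be the probability measure on $\Omega_i$ that equals $\pi_i+t\sum_{j:\,i(j)=i}\nu_j$ on $\R$ and gives mass $\mu_j$ to each of $\la_j,\lb_j,\lc_j$. Put $P^t=\bigotimes_iP_i^t$.

A \emph{state} $z\in\prod_i\Omega_i$ has a position $x(z)\in\R^d$, obtained by replacing $\la_j,\lb_j,\lc_j$ by $a_j,b_j,c_j$. The position has law $P$ under $P^0$ and law $Q$ under $P^1$. Let $\cB(z)=\{j:z_{i(j)}=\lb_j\}$. Under every $P^t$,
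\begin{equation}\label{eq:wsq}
\EE\sum_{j\in\cB(z)}w_j^2\le\sigma^2 .
\end{equation}

\textbf{The surrogate:} For an affine function $\ell$ on $\R^d$ let $s_j=s_j(\ell)=(b_j-a_j)\,\partial_{i(j)}\ell$. Moving coordinate $i(j)$ from $b_j$ to $a_j$ changes $\ell$ by $-s_j$. Moving it from $b_j$ to $c_j$ changes $\ell$ by $R_js_j$. For a set $\cB$ of regular probes define
\[
V_\cB(\ell)=\sum_{j\in\cB}w_j\clip{s_j}^2,\qquad D_\cB(\ell)=\sum_{j\in\cB}w_j\clip{s_j},\qquad \cost_\cB(\ell)=\max\{V_\cB(\ell),D_\cB(\ell)\}.
\]
For $k>0$, call $\ell$ \emph{$(\cB,k)$-admissible} if $\ell\le0$ on $K$ and $\cost_\cB(\ell)<k$. Set
\[
U_k(\cB,x)=\inf\{e^{-\ell(x)}:\ \ell\text{ is $(\cB,k)$-admissible}\},\qquad U_k(z)=U_k(\cB(z),x(z)).
\]
The following properties are immediate.
\begin{itemize}
\item[(U1)] $0\le U_k\le1$, since $\ell=0$ is admissible. Also $U_k=1$ on $K$, and $U_k$ is nonincreasing in $k$.
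\item[(U2)] $U_k(\cB,x)$ is log-concave in $x$. It is upper semicontinuous, hence measurable, in $(k,x)$.
\item[(U3)] Adding a probe $j$ to $\cB$, or removing it, changes the cost by at most $w_j$.
\end{itemize}
For $\kappa>0$ let $\bar U=\kappa^{-1}\int_\kappa^{2\kappa}U_k\,dk$. Define the \emph{excess}
\[
\cE(k)=\EE_{P^0}U_k-P(K)=\EE_{P^0}\big[U_k(z)\one\{x(z)\notin K\}\big].
\]
It is nonincreasing in $k$ and lies in $[0,1]$. The theorem rests on two lemmas.

\begin{lemma}\label{lem:change}
If $\kappa\ge\sigma$, then $\EE_{P^1}\bar U-\EE_{P^0}\bar U\le400\kappa$.
\end{lemma}

\begin{lemma}\label{lem:excess}
There is a universal $C$ such that $\cE(\epsilon^{-C/\epsilon}\sigma)\le\epsilon$ for all $\epsilon\in(0,1/2]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
By (U1) and Lemma~\ref{lem:change}, for every $\kappa\ge\sigma$,
\[
Q(K)\le\EE_{P^1}\bar U\le P(K)+\cE(\kappa)+400\kappa .
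\]
Take $\kappa=(\epsilon/2)^{-2C/\epsilon}\sigma$, so that $\cE(\kappa)\le\epsilon/2$ by Lemma~\ref{lem:excess}. Then $400\kappa\le\epsilon/2$ whenever $\sigma\le\epsilon^{C'/\epsilon}$ for a large enough universal $C'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:change}}

We begin with an inequality on one line.

\begin{lemma}\label{lem:line}
Let $\nu$ be a finite signed measure on $[0,1]$ with total mass zero and $|\nu(I)|\le\gamma$ for all intervals $I$. Put $\beta=30\gamma-\int r\,d\nu(r)$. Then $0\le\beta\le31\gamma$. Moreover, if $u:[0,1]\to[0,1]$ is log-concave and $u(r)\le ve^{sr}$ for all $r$, where $v\in(0,1]$ and $s\in\R$, then
\[
\int u\,d\nu\le\beta\,(u(0)-u(1))+\gamma\big[30v\clip s+62\clip s^2+60(v-u(0))\big].
\]
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:cake} throughout. It shows that $\theta=\int r\,d\nu$ satisfies $|\theta|\le\gamma$, which gives the bounds on $\beta$. It also shows that $\int u\,d\nu\le\gamma$. If $|s|>1$, the right side of the claim is at least $(-31-30+62)\gamma=\gamma$, and we are done.

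Let $|s|\le1$. The measure $\nu'=\nu-\theta(\delta_1-\delta_0)$ annihilates affine functions, and $|\nu'(I)|\le2\gamma$ for all intervals. The function $e^{sr}-1-sr$ is monotone on $[0,1]$ with values in $[0,s^2]$. Hence
\begin{equation}\label{eq:line1}
\Big|\int e^{sr}d\nu'\Big|\le2\gamma s^2 .
\end{equation}
Let $q(r)=v-e^{-sr}u(r)$, so that $u=ve^{sr}-e^{sr}q$. The function $q$ is nonnegative and quasi-convex. Thus $m-q$ is quasi-concave with values in $[0,m]$, where
\[
m=\max(q(0),q(1))\le(v-u(0))+e\,(ve^s-u(1)).
\]
The signed measure $e^{sr}d\nu'$ is at most $2e\gamma$ in absolute value on every interval $I$, because $e^{sr}\one_I$ is quasi-concave with values in $[0,e]$. Writing $q=m-(m-q)$ and using $4e^2<30$, we get
\begin{equation}\label{eq:line2}
\Big|\int e^{sr}q\,d\nu'\Big|\le4e\gamma m\le30\gamma\big[(v-u(0))+(ve^s-u(1))\big].
\end{equation}
Finally, $ve^s-u(1)\le(v-u(0))+(u(0)-u(1))+vs+s^2$. Substituting this, \eqref{eq:line1} and \eqref{eq:line2} in $\int u\,d\nu=\theta(u(1)-u(0))+\int u\,d\nu'$ proves the claim.
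\end{proof}

The function $t\mapsto\EE_{P^t}\bar U$ is a polynomial with derivative $\sum_j\EE_{P^t}I_j(z)$. Here $I_j(z)$ is obtained by replacing $z_{i(j)}$ by an unlabeled point $y\in\R$ and integrating $\bar U$ against $\nu_j(dy)$. By (U2) and Lemma~\ref{lem:cake}, $|I_j|\le\gamma_j$. So the irregular probes contribute at most $\sigma$, by \eqref{eq:irregular}. Since $I_j$ does not depend on $z_{i(j)}$, the regular probes contribute
\begin{equation}\label{eq:regular}
\EE_{P^t}\sum_{j\in\cB(z)}\frac{I_j(z)}{\mu_j}.
\end{equation}

Fix $z$. For $j\in\cB(z)$, let $z^j$ be $z$ with $\lb_j$ replaced by $\la_j$, and let
\[
u_{j,k}(r)=U_k\big(\cB(z)\setminus\{j\},\ x(z)-r(b_j-a_j)\mathbf e_{i(j)}\big),\qquad r\in[0,1],
\]
where $\mathbf e_i$ is the $i$th unit vector. We regard $\nu_j$ as a measure on $[0,1]$ through this parametrization, and write $\beta_j$ for its constant in Lemma~\ref{lem:line}. Then $I_j(z)$ is the average of $\int u_{j,k}\,d\nu_j$ over $k\in[\kappa,2\kappa]$. These integrals are bounded by $\gamma_j$ in absolute value for every $k$. Replacing $k$ by $k+w_j$ therefore changes their average by at most $2\gamma_jw_j/\kappa$.

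Fix $k$, and let $\ell$ be $(\cB(z),k)$-admissible with $v=e^{-\ell(x(z))}\le1$. By (U3), for each $j\in\cB(z)$,
\[
u_{j,k+w_j}(r)\le ve^{s_jr},\qquad U_{k+2w_j}(z)\le u_{j,k+w_j}(0)\le U_k(z),\qquad u_{j,k+w_j}(1)=U_{k+w_j}(z^j).
\]
Apply Lemma~\ref{lem:line} to $u_{j,k+w_j}$, divide by $\mu_j$, and sum over $j\in\cB(z)$. The same $\ell$ serves for all $j$, so the terms involving $s_j$ add up to $30vD_{\cB(z)}(\ell)+62V_{\cB(z)}(\ell)\le92k$. Letting $v$ decrease to $U_k(z)$ gives
\[
\sum_{j\in\cB(z)}\frac1{\mu_j}\int u_{j,k+w_j}\,d\nu_j\le92k+\sum_{j\in\cB(z)}\Big[\frac{\beta_j}{\mu_j}\big(U_k(z)-U_{k+w_j}(z^j)\big)+60w_j\big(U_k(z)-U_{k+2w_j}(z)\big)\Big].
\]
Now average over $k\in[\kappa,2\kappa]$. By (U1), the average of $U_k-U_{k+h}$ is at most $h/\kappa$. Hence
\[
\sum_{j\in\cB(z)}\frac{I_j(z)}{\mu_j}\le184\kappa+\sum_{j\in\cB(z)}\frac{\beta_j}{\mu_j}\big(\bar U(z)-\bar U(z^j)\big)+\frac{2+31+120}\kappa\sum_{j\in\cB(z)}w_j^2 .
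\]
The symbols $\la_j$ and $\lb_j$ have equal mass. So the middle term has expectation $\EE_{P^t}[\bar UY]$, where
\[
Y=\sum_{j\text{ regular}}\frac{\beta_j}{\mu_j}\big(\one\{z_{i(j)}=\lb_j\}-\one\{z_{i(j)}=\la_j\}\big).
\]
The summands of $Y$ are centered and orthogonal, so $\EE Y^2=\sum_j2\beta_j^2/\mu_j\le(44\sigma)^2$. With \eqref{eq:wsq}, this bounds \eqref{eq:regular} by $184\kappa+44\sigma+153\sigma^2/\kappa$. Adding the irregular probes, the derivative is at most $382\kappa$ for every $t\in[0,1]$. \qed

\subsection{Proof of Lemma~\ref{lem:excess}}

The first lemma says that a random move toward the points $a_j$ has a fair chance of increasing $\ell$, unless the slopes have a positive drift and few of them are very negative.

\begin{lemma}\label{lem:dichotomy}
There is a universal $c_0\in(0,1/600]$ with the following property. Suppose that $k/2\le\cost_\cB(\ell)<k$ and $w_j\le k$ for all $j\in\cB$. Let $\tau=1/(100k)$, let $\xi_j$ be independent Bernoulli variables with means $\tau w_j$, and put
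\[
S=\sum_{j\in\cB}\xi_js_j,\qquad g=\EE(1-e^S)_+,\qquad H=\sum_{j\in\cB:\ s_j<-1}w_j .
\]
Then $g\ge c_0H/k$. If $D_\cB(\ell)\le c_0k$, then also $g\ge c_0^2$.
\end{lemma}

\begin{proof}
Write $V=V_\cB(\ell)$, $D=D_\cB(\ell)$ and $H^+=\sum_{s_j>1}w_j$. Note that $H+H^+\le V<k$. Say that $j$ is \emph{selected} if $\xi_j=1$. The sum $S_0=\sum_{|s_j|\le1}\xi_js_j$ has mean $m=\tau(D-H^++H)\le0.02$ and variance $\varsigma^2\le0.01$. With probability at least $0.99$, no $j$ with $s_j>1$ is selected, and then $S\le S_0$.

Chebyshev's inequality gives $\PP(S_0\le1/2)\ge0.9$. Some $j$ with $s_j<-1$ is selected with probability at least $1-e^{-\tau H}\ge\tau H/2$. The three events just described are independent, and together they force $S\le-1/2$. Hence $g\ge H/(600k)$, which proves the first claim.

For the second claim we may now assume $H\le c_0k$. Since $D\le c_0k$, we have $V\ge k/2$. We show that $S_0\le-1/12000$ with probability at least a positive constant that does not depend on $c_0\le1/600$. Let $Y=S_0-m$.

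If $H^+\ge k/4$, then $m\le-1/800$. Cantelli's inequality bounds $\PP(Y\le1/1600)$ from below by a positive constant, as required.

If $H^+<k/4$, then $\sum_{|s_j|\le1}w_js_j^2\ge k/8$. Since $\tau w_j\le0.01$, this gives $\varsigma^2\ge10^{-3}$. Also $m\le c_0/50\le1/12000$. The independent summands of $Y$ are bounded by one, so $\EE Y^4\le3\varsigma^4+\varsigma^2\le2\varsigma^2$. By H\"older's inequality,
\[
\EE Y_-=\tfrac12\EE|Y|\ge\frac{\varsigma^3}{2(\EE Y^4)^{1/2}}\ge\frac1{3000}.
\]
The Paley--Zygmund inequality then bounds $\PP(Y\le-1/6000)$ from below by a positive constant, as required.

In both cases $g\ge0.99\,\EE(1-e^{S_0})_+\ge c_1$ for a universal $c_1>0$. Take $c_0=\min(1/600,\sqrt{c_1})$.
\end{proof}

For the rest of this section $z\sim P^0$. Fix $k>0$, $A\ge1$ and $\Lambda\ge1$ with $A\sigma/k\le1/2$. We introduce two random moves and bound, for each, how much it can decrease the surrogate on average.

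\textbf{The move toward $a$:} Let $\tau=1/(100k)$. Select each regular probe independently with probability $\tau w_j$. Let $z'$ be $z$ with $\lb_j$ replaced by $\la_j$ for all selected $j\in\cB(z)$. By Markov's inequality, the total weight of these probes exceeds $k$ with probability at most
\[
p(z)=\frac\tau k\sum_{j\in\cB(z)}w_j^2 .
\]
Outside this event, (U3) shows that every $(\cB(z),k)$-admissible $\ell$ is $(\cB(z'),2k)$-admissible. In that case, with $S$ as in Lemma~\ref{lem:dichotomy},
\begin{equation}\label{eq:down}
U_{2k}(z')\le\min\{1,e^{-\ell(x(z))}e^S\}.
\end{equation}
Writing $\EE_\xi$ for the expectation over the selection, define
\[
G^a(z)=\EE_\xi\big(U_k(z)-U_{2k}(z')\big)_++p(z).
\]

\begin{lemma}\label{lem:down}
$\EE\,G^a\le\cE(k/\Lambda)-\cE(2k)+\Lambda^{-1/2}+\sigma/k$.
\end{lemma}

\begin{proof}
Let $k'=k/\Lambda$. Let $\ell$ be $(\cB(z),k')$-admissible with $v=e^{-\ell(x(z))}\le1$. We have $\min(1,ve^S)-v\le\min(1,S_+)$. Except with probability $\tau k'$, no $j\in\cB(z)$ with $|s_j|>1$ is selected. Then $S$ equals $\sum_{j\in\cB(z)}\xi_j\clip{s_j}$, whose mean and variance are both at most $\tau k'$. Hence
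\[
\EE_\xi\min(1,S_+)\le2\tau k'+\sqrt{\tau k'}\le\Lambda^{-1/2}.
\]
Using \eqref{eq:down} and letting $v$ decrease to $U_{k'}(z)$, we get
\[
\EE_\xi\big(U_{2k}(z')-U_{k'}(z)\big)_+\le\Lambda^{-1/2}+p(z).
\]
Since $U_k\le U_{k'}$ and $y_+=y+y_-$, it follows that
\[
G^a(z)\le U_{k'}(z)-\EE_\xi U_{2k}(z')+\Lambda^{-1/2}+2p(z).
\]
With respect to $P^0$, the law of $z'$ has density $\prod_j\big(1+\tau w_j(\one\{z_{i(j)}=\la_j\}-\one\{z_{i(j)}=\lb_j\})\big)$. The variance of this density is at most $e^{2\tau^2\sigma^2}-1\le4\tau^2\sigma^2$. So $\EE U_{2k}(z')\ge\EE U_{2k}(z)-2\tau\sigma$. Finally, $\EE p\le\tau\sigma^2/k$ by \eqref{eq:wsq}, and $2\tau\sigma+2\tau\sigma^2/k\le\sigma/k$.
\end{proof}

\textbf{The ordered walk toward $c$:} Number the regular probes $1,\dots,M$ so that
\[
R_1\ge R_2\ge\cdots\ge R_M\ge1 .
\]
This time select each probe independently with probability $Aw_j/k\le1/2$. Let $z^{[t,r]}$ be $z$ with $\lb_j$ replaced by $\lc_j$ for all selected $j\in\cB(z)$ with $t\le j\le r$. Define
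\[
G^c(z)=\sum_{t=1}^MG^c_t(z),\qquad G^c_t(z)=\EE_\xi\Big(U_k(z)-\max_{t\le r\le M}U_k(z^{[t,r]})\Big)_+ .
\]
Thus $G_t^c$ measures a decrease that starts at step $t$ and lasts until the end of the walk.

\begin{lemma}\label{lem:up}
There is a set $\mathcal G$ of states with $P^0(\mathcal G)\ge1-16(A\sigma/k)^2$ and $\EE[G^c\one_{\mathcal G}]\le2$.
\end{lemma}

\begin{proof}
Consider the path $z^{(0)}=z$, $z^{(t)}=z^{[1,t]}$, and let $h_t=\max_{t\le r\le M}U_k(z^{(r)})$. Then $(U_k(z^{(t-1)})-h_t)_+=h_{t-1}-h_t$, and these terms sum to at most one. The selections of the probes $j\ge t$ are independent of $z^{(t-1)}$. Taking expectations, we get
\[
\sum_{t=1}^M\EE\,G^c_t(z^{(t-1)})\le1 .
\]
With respect to $P^0$, the law of $z^{(t)}$ has density
\[
L_t(z)=\prod_{j\le t}\Big(1+\frac{Aw_j}k\chi_j(z)\Big),\qquad \chi_j(z)=\one\{z_{i(j)}=\lc_j\}-\one\{z_{i(j)}=\lb_j\}.
\]
Therefore $\EE[G^c\min_tL_t]\le1$. Given all the $|\chi_j|$, the nonzero $\chi_j$ belong to distinct coordinates and are independent fair signs. So $(L_t)$ is a martingale, and
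\[
\EE(L_M-1)^2\le e^{2(A\sigma/k)^2}-1\le4(A\sigma/k)^2 .
\]
By Doob's maximal inequality, $\mathcal G=\{\min_tL_t\ge1/2\}$ has the required probability.
\end{proof}

Next we show that, outside $K$, at least one of the two moves does decrease the surrogate.

\begin{lemma}\label{lem:pointwise}
If $x(z)\notin K$, then
\[
U_k(z)\le\frac A{c_0^2}\,G^a(z)+\frac4{c_0A}\,G^c(z).
\]
\end{lemma}

\begin{proof}
Write $x=x(z)$, $\cB=\cB(z)$ and $U=U_k(z)$, and assume $U>0$. Some affine function is nonpositive on $K$ and positive at $x$. Its small positive multiples are admissible, so $U<1$.

Given $\zeta>0$, choose a $(\cB,k)$-admissible $\ell$ with $\ell(x)>0$ and $e^{-\ell(x)}\le U+\zeta$. If all multiples $y\ell$ with $y\ge1$ had cost below $k/2$, then $U$ would be zero. The cost is continuous in $y$, so after rescaling we may assume that
\[
k/2\le\cost_\cB(\ell)<k,\qquad U\le v:=e^{-\ell(x)}\le U+\zeta .
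\]
Let $g$ and $H$ be as in Lemma~\ref{lem:dichotomy}, and let $D=D_\cB(\ell)$.

\emph{Case 1: $H>k/(2A)$ or $D\le c_0k$.} Lemma~\ref{lem:dichotomy} gives $g\ge c_0^2/A$. By \eqref{eq:down},
\[
G^a(z)\ge Ug-\zeta\ge c_0^2U/A-\zeta .
\]

\emph{Case 2: $H\le k/(2A)$ and $D>c_0k$.} Consider the walk toward $c$. Let $N$ be the event that no $j\in\cB$ with $s_j<-1$ is selected. Then $\PP(N)\ge1-AH/k\ge1/2$. Put
\[
y_j=\xi_j\clip{s_j}\one\{j\in\cB\},\qquad Y_{t,r}=\sum_{j=t}^ry_j,\qquad m_t=\min_{t\le r\le M}Y_{t,r}.
\]
Suppose that $N$ holds and $m_t>0$, and let $r\ge t$. Passing from $z$ to $z^{[t,r]}$ removes probes from $\cB$. This cannot increase $V_\cB(\ell)$, and it lowers $D_\cB(\ell)$ by $Y_{t,r}>0$. So $\ell$ remains admissible with the same budget $k$. On $N$ we have $\xi_js_j\ge y_j$ for $j\in\cB$. Summation by parts and the ordering of the $R_j$ show that the value of $\ell$ rises by at least
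\[
\sum_{j=t}^rR_jy_j=\sum_{q=t}^{r-1}(R_q-R_{q+1})Y_{t,q}+R_rY_{t,r}\ \ge\ R_tm_t\ \ge\ m_t .
\]
Hence $\max_{r\ge t}U_k(z^{[t,r]})\le ve^{-m_t}$. Since $m_t\le y_t\le1$, we have $1-e^{-m_t}\ge m_t/2$. This proves that
\[
G_t^c(z)\ge\tfrac12U\,\EE_\xi[\one_N(m_t)_+]-\zeta .
\]
With $m_{M+1}=0$, the minima satisfy $m_t=y_t-(m_{t+1})_-$. Summing over $t$ gives $\sum_t(m_t)_+=\sum_ty_t+(m_1)_-\ge\sum_ty_t$. Moreover, $\EE_\xi[\sum_ty_t\mid N]=(A/k)(D+H)\ge c_0A$. Therefore
\[
G^c(z)\ge c_0AU/4-M\zeta .
\]

In either case the claimed inequality holds up to an error that tends to zero with $\zeta$.
\end{proof}

We can now finish the proof of Lemma~\ref{lem:excess}. Apply Lemma~\ref{lem:pointwise} on $\mathcal G$, and use $U_k\le1$ elsewhere. Lemmas~\ref{lem:down} and~\ref{lem:up} give
\begin{equation}\label{eq:recursion}
\cE(k)\le\frac A{c_0^2}\Big[\cE(k/\Lambda)-\cE(2k)+\Lambda^{-1/2}+\frac\sigma k\Big]+\frac8{c_0A}+16\Big(\frac{A\sigma}k\Big)^2 .
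\end{equation}
Let $\Lambda=C_1\epsilon^{-4}$ and $\cE_r=\cE((2\Lambda)^r\sigma)$ for integers $r\ge0$. Suppose that $\cE_{r+1}\ge\epsilon$, and use \eqref{eq:recursion} with
\[
k=\Lambda(2\Lambda)^r\sigma,\qquad A=\frac{32}{c_0\cE_{r+1}}\in\Big[1,\frac{32}{c_0\epsilon}\Big].
\]
Here $\sigma/k\le1/\Lambda$. For a large enough universal $C_1$, we therefore have $A\sigma/k\le1/2$ and
\[
\frac A{c_0^2}\Big(\Lambda^{-1/2}+\frac\sigma k\Big)+16\Big(\frac{A\sigma}k\Big)^2\le\frac\epsilon4\le\frac{\cE_{r+1}}4 .
\]
Also $8/(c_0A)=\cE_{r+1}/4$ and $\cE(k)\ge\cE_{r+1}$. So \eqref{eq:recursion} yields
\[
\cE_r-\cE_{r+1}\ge c_2\,\cE_{r+1}^2,\qquad c_2=c_0^3/64 .
\]
Since $\cE_{r+1}\le1$, this implies $1/\cE_{r+1}-1/\cE_r\ge c_2/2$. The sequence $(\cE_r)$ is nonincreasing, so $\cE_r\ge\epsilon$ forces $rc_2/2\le1/\epsilon$. Hence $\cE_r<\epsilon$ for $r=\lfloor2/(c_2\epsilon)\rfloor+1$. For this $r$ we have $(2\Lambda)^r\le\epsilon^{-C/\epsilon}$. \qed

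\section{Lower Bound on the Sample Size}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L=\lfloor\frac14\log_4d\rfloor\ge1$ and $\alpha=2000\epsilon/\sqrt{dL}$. Then $4^L\le d^{1/4}$ and $\alpha4^L\le1$. For $\theta\in\{0,1\}^{d\times L}$, let $P_\theta$ be the product measure whose $i$th marginal gives mass
\[
16^{-l}+\alpha\theta_{il}4^{-l}\in[16^{-l},\,2\cdot16^{-l}]
\]
to each $l\in\{1,\dots,L\}$. The remaining mass, which is at least $13/15$, is placed at $0$. Bounding the Kullback--Leibler divergence of each marginal by its $\chi^2$ divergence gives $\mathrm{KL}(P_\theta\|P_{\theta'})\le2dL\alpha^2$ for all $\theta,\theta'$. By Lemma~\ref{lem:standard}(d), there is a set $\Theta$ of at least $e^{dL/8}$ parameters with pairwise Hamming distances at least $dL/4$.

We show that any two members $\theta\neq\theta'$ of $\Theta$ are separated by a convex set. After possibly exchanging them, the set $E=\{(i,l):\theta_{il}=1,\ \theta'_{il}=0\}$ has at least $dL/8$ elements. For $h\in\{0,1\}$ define
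\[
\psi_i^h(0)=0,\qquad\psi_i^h(l)=4^l\big(1+h\one\{(i,l)\in E\}\big)\quad(1\le l\le L),
\]
and interpolate linearly on $[0,L]$. These functions are convex, because $\psi_i^h(l+1)+\psi_i^h(l-1)\ge4^{l+1}\ge2\psi_i^h(l)$ for $1\le l<L$. Let $f^h(x)=\sum_i\psi_i^h(x_i)$. Then $(\EE_\theta-\EE_{\theta'})(f^1-f^0)=\alpha|E|$. So one of these two convex functions, call it $f$, satisfies
\[
|\EE_\theta f-\EE_{\theta'}f|\ge\alpha dL/16 .
\]

Under either measure, each summand of $f$ lies in $[0,2d^{1/4}]$, has second moment in $[L,8L]$, and is nonzero with probability at most $2/15$. Hence $dL/2\le\Var f\le8dL$. By Lemma~\ref{lem:standard}(c), the distribution function of the standardized $f$ is within $3d^{-1/4}\le3\epsilon$ of the standard normal distribution function $\Phi$. For the convex set $K=\{x\in[0,L]^d:f(x)\le\EE_{\theta'}f\}$ this gives
\[
|P_\theta(K)-P_{\theta'}(K)|\ge\Phi\Big(\frac{2000\epsilon}{16\sqrt8}\Big)-\frac12-6\epsilon>8\epsilon ,
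\]
where we used $\Phi(y)-1/2\ge y/3$ for $y\in[0,1]$.

An estimator with expected error at most $\epsilon$ has error at most $4\epsilon$ with probability at least $3/4$. On that event, its values on these finitely many sets determine $\theta\in\Theta$. By Lemma~\ref{lem:standard}(e),
\[
2ndL\alpha^2+\log2\ge\frac34\cdot\frac{dL}8 .
\]
Since $dL\ge32$, we conclude that $n\ge1/(32\alpha^2)\ge c\,\epsilon^{-2}d\log d$.
\end{proof}

\section{Tools from Probability}

\begin{lemma}\label{lem:cake}
Let $\nu$ be a finite signed measure on an interval, with $|\nu(I)|\le\gamma$ for all subintervals $I$. If $f$ is quasi-concave with values in $[0,m]$, then $|\int f\,d\nu|\le\gamma m$.
\end{lemma}

\begin{proof}
We have $\int f\,d\nu=\int_0^m\nu(\{f>y\})\,dy$, and each set $\{f>y\}$ is an interval.
\end{proof}

\begin{lemma}[Standard facts]\label{lem:standard}
\leavevmode
\begin{itemize}
\item[(a)] (DKW inequality \cite{M90}.) The empirical distribution function $F_m$ of $m$ i.i.d.\ samples from $F$ satisfies $\PP(\|F_m-F\|_\infty>y)\le2e^{-2my^2}$. In particular, $\EE\|F_m-F\|_\infty^2\le1/m$.
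\item[(b)] (Hellinger distance \cite{T09}.) With $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, the total variation distance between $\bigotimes_iP_i$ and $\bigotimes_iQ_i$ is at most $(\sum_ih^2(P_i,Q_i))^{1/2}$.
\item[(c)] (Berry--Esseen theorem \cite{S10}.) If $Y_1,\dots,Y_d$ are independent and centered with $\sum_i\EE Y_i^2=1$, then $\sup_y|\PP(\sum_iY_i\le y)-\Phi(y)|\le\sum_i\EE|Y_i|^3$.
\item[(d)] (Gilbert--Varshamov bound.) The cube $\{0,1\}^m$ contains at least $e^{m/8}$ points with pairwise Hamming distances at least $m/4$.
\item[(e)] (Fano's inequality \cite{T09}.) If $N\ge2$ distributions have pairwise Kullback--Leibler divergences at most $B$, then every test identifies a uniformly chosen one of them with probability at most $(B+\log2)/\log N$.
\end{itemize}
\end{lemma}

\end{document}
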